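# Tight Time Complexity of Policy Learning for Double Q-learning with a Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Q-learning is run to obtain a policy, but its finite-time theory measures the error of the Q-tables. The bound of Zhao, Xiong and Liang (2021) implies an $\epsilon$-optimal greedy policy after $\tilde O(H^9/\epsilon^2)$ synchronous iterations, where $H=1/(1-\gamma)$. This paper determines the correct order for the tabular algorithm with a constant learning rate. For $\epsilon\le1$, the greedy policy of the last iterate is $\epsilon$-optimal at every state after $\tilde O(H^7/\epsilon^2)$ synchronous iterations. If each iteration draws one state-action pair independently from a distribution $\mu$, then $\tilde O\big(H^7\min\{\kappa^2,H\}/(\mu_{\min}\epsilon^2)\big)$ iterations suffice, where $\kappa=\mu_{\max}/\mu_{\min}$. Both bounds are tight up to logarithmic factors at high accuracy. For large $H$, $\kappa\le H$ and $\exp(-H^{1/20})\le\epsilon\le H^{-12}$, we construct one instance with at most $H^8$ state-action pairs on which no constant learning rate does better. On this instance, double Q-learning learns a policy more slowly than vanilla Q-learning by a factor of at least $H\min\{\kappa^2,H\}$, up to logarithms.

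## 1 Introduction

Double Q-learning (van Hasselt, 2010) keeps two Q-tables. One selects the greedy action and the other evaluates it. This counters the overestimation of Q-learning, and the idea has become a standard part of deep reinforcement learning (van Hasselt et al., 2016).

Write $H=1/(1-\gamma)$ for the effective horizon. After the first finite-time analysis by Xiong et al. (2020), Zhao et al. (2021) proved that a constant learning rate gives $\epsilon$-accurate tables in $\tilde O(H^7/\epsilon^2)$ synchronous iterations. They left open the true dependence on $H$ and the comparison with Q-learning.

Table accuracy alone cannot settle that comparison. An error shared by all actions does not affect the policy, whereas a small error that changes the ranking of actions can be magnified by a factor of order $H$ (Singh and Yee, 1994). Double Q-learning could therefore have less accurate tables and still make better decisions. This leads to the following question:

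*How many iterations does double Q-learning need to return an $\epsilon$-optimal policy, and is this fewer than Q-learning needs?*

Table 1: Worst-case time complexity of finding an $\epsilon$-optimal policy, omitting logarithmic factors.

| Algorithm | Result | Synchronous | Asynchronous, independent pairs |
|---|---|---|---|
| Double Q-learning | Zhao et al. (2021)† | $H^9/\epsilon^2$ | not considered |
| Double Q-learning | **This work, upper and lower bounds**‡ | $H^7/\epsilon^2$ | $H^7\min\{\kappa^2,H\}/(\mu_{\min}\epsilon^2)$ |
| Q-learning | Li et al. (2024)†; see also Remark 1 | $H^6/\epsilon^2$ | $H^6/(\mu_{\min}\epsilon^2)$ |

† Upper bounds obtained by requiring table accuracy of order $\epsilon/H$. ‡ The lower bounds hold for constant learning rates, in the range of Theorem 2.

### 1.1 Our contributions

Our main result is a lower bound for the greedy policy of double Q-learning at high accuracy (Theorem 2). A single Markov decision process (MDP) is hard for all constant learning rates, so tuning the rate to the instance does not help. In this MDP the two tables fall into a lasting disagreement. The disagreement makes both tables drop rapidly, and during the drop a costly self-loop looks like the best action.

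We prove a matching upper bound (Theorem 1 and Corollary 1). Under synchronous sampling, the learning rate and iteration count that Zhao et al. (2021) use for accurate tables already give an $\epsilon$-optimal policy, up to logarithmic factors. For policies, their exponent 7 is sharp. Under sufficiently uneven independent sampling, the sharp exponent is 8.

Part of this cost comes from using the last iterate. For nonnegative rewards, the greedy policy of the entrywise running maximum of the tables needs only $\tilde O(H^6/(\mu_{\min}\epsilon^2))$ iterations (Corollary 2).

### 1.2 Related work

**Theory on double Q-learning:** We use the nested error recursions of Xiong et al. (2020) and Zhao et al. (2021), who also treat sampling along one trajectory. Weng et al. (2020) compare asymptotic mean-squared errors when the optimal policy is unique. Na and Lee (2024) analyze a simultaneous variant under independent sampling. Ren et al. (2021) show that double Q-learning can have suboptimal approximate fixed points in a model with injected noise. Their work is the closest in spirit to our lower bound, but it does not bound the time complexity.

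**Tabular Q-learning and minimax rates:** Li et al. (2024) show that synchronous Q-learning needs $\tilde\Theta(H^4/\epsilon^2)$ iterations for accurate tables. The minimax rate is $H^3/\epsilon^2$ samples per pair, for tables and for policies (Azar et al., 2013; Sidford et al., 2018). We borrow the total variance argument from Azar et al. (2013) and the subtraction of filtered noise from Wainwright (2019). Corollary 2 uses the monotonicity idea of Sidford et al. (2018).

**Residuals and policy oscillation:** Lemma 3 adapts the two-time recursion for averaged nonexpansive maps (Baillon and Bruck, 1996; Cominetti et al., 2014; Bravo et al., 2019) to discounting and unequal rates. The lock layers in our construction are related to the oscillating examples for approximate policy iteration in Bertsekas and Tsitsiklis (1996). There the errors are chosen adversarially. Here they arise from the algorithm's own samples.

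## 2 Preliminaries on Double Q-learning

Consider a finite MDP with discount factor $\gamma\in(0,1)$ and $D$ state-action pairs $x=(s,a)$. Action sets may depend on the state. The transition kernel is $P$, and rewards are random in $[-1,1]$ with mean $r(x)$. The Bellman operator is $\mathcal TQ=r+\gamma P\max_aQ$, its fixed point is $Q^*$, and $V^*=\max_aQ^*$. We write $\|\cdot\|$ for the supremum norm and $c,C$ for positive universal constants.

**Sampling:** Under *synchronous* sampling, every pair is visited at every iteration, and we set $\mu\equiv1$. Under *asynchronous* sampling, one pair is drawn from a positive distribution $\mu$, independently of the past. In both cases $\kappa=\mu_{\max}/\mu_{\min}$.

An independent fair coin chooses table $A$ or $B$ at each iteration. Let $\chi^i_t(x)$ indicate that pair $x$ is visited and table $i$ is chosen. We call the collection of these indicators the *schedule*. Independently of it, each pair has a fresh reward and next state $(R_t(x),s'_t(x))$ at each iteration, independent across pairs and iterations.

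**Double Q-learning:** Let $\bar i$ denote the table other than $i$, and let $\pi^i_t$ be greedy for $Q^i_t$. Ties are broken by a fixed order. Put $V^i_t(s)=Q^i_t(s,\pi^{\bar i}_t(s))$. Starting from $Q^A_0=Q^B_0=0$, with learning rate $\alpha\in(0,1)$, the update is

$$Q^i_{t+1}(x)=Q^i_t(x)+\alpha\chi^i_t(x)\Delta^i_t(x),\qquad \Delta^i_t(x)=R_t(x)+\gamma V^{\bar i}_t(s'_t(x))-Q^i_t(x).\tag{1}$$

All entries stay in $[-H,H]$, so $|\Delta^i_t|\le2H$. The output table $\hat Q_T$ is $Q^A_T$, $Q^B_T$ or their average, and our results hold for each choice. Its greedy policy is $\hat\pi_T$. A policy $\pi$ is *$\epsilon$-optimal* if $\|V^*-V^\pi\|\le\epsilon$.

## 3 Upper Bound

### 3.1 Characterization of the Error Dynamics

Let $\mathbb E_t$ denote expectation given the past, and put $\eta(x)=\alpha\mu(x)/2$. With entrywise products, (1) becomes

$$Q^i_{t+1}=(1-\eta)Q^i_t+\eta\,(r+\gamma PV^{\bar i}_t)+\xi^i_t,\qquad \xi^i_t=\alpha\big(\chi^i_t\Delta^i_t-\mathbb E_t[\chi^i_t\Delta^i_t]\big).\tag{2}$$

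Let $\nu_t=Q^B_t-Q^A_t$. Greediness gives $\nu_t(s,\pi^A_t(s))\le V^B_t(s)-V^A_t(s)\le\nu_t(s,\pi^B_t(s))$. Together with the definition of $V^{\bar i}_t$, this yields

$$|V^B_t(s)-V^A_t(s)|\le\max_a|\nu_t(s,a)|,\qquad \|V^{\bar i}_t-\max_aQ^i_t\|\le\|\nu_t\|.\tag{3}$$

**Inner recursion:** By the first inequality, $\nu_t$ contracts up to noise.

**Outer recursion:** By the second, each table follows Q-learning with a perturbation of size at most $\|\nu_t\|$.

### 3.2 Finite-time Analysis

**Theorem 1.** *Let $\delta\in(0,1)$ and $\iota=\ln(8DT/\delta)$. Suppose that $\alpha\iota\le cH^{-5}$ and $T\ge\frac{CH}{\alpha\mu_{\min}}\ln\frac{2H}{\alpha}$. Under either sampling scheme, with probability at least $1-\delta$,*

$$\|\hat Q_T-Q^*\|\le CH^{5/2}\sqrt{\alpha\iota},\qquad \|V^*-V^{\hat\pi_T}\|\le CH^3\min\{\kappa,\sqrt H\}\sqrt{\alpha\iota}.$$

**Corollary 1.** *For $\epsilon\in(0,1]$, a suitable constant learning rate makes $\hat\pi_T$ $\epsilon$-optimal with probability at least $1-\delta$ after*

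$$T=\tilde O\left(\frac{H^7\min\{\kappa^2,H\}}{\mu_{\min}\,\epsilon^2}\right)$$

*iterations. Under synchronous sampling this is $\tilde O(H^7/\epsilon^2)$.*

*Proof.* Take $\alpha=c\epsilon^2/(H^6\min\{\kappa^2,H\}\iota)$ in Theorem 1. $\square$

**Comparison with existing results:** The synchronous bound improves by a factor $H^2$ on the policy guarantee implied by Zhao et al. (2021). One factor comes from accounting for variances. The other comes from bounding the Bellman residual directly.

A different way of extracting the policy gives a better bound.

**Corollary 2.** *Assume the conditions of Theorem 1, and suppose that rewards lie in $[0,1]$. Let $\bar\pi$ be greedy for $\bar Q(x)=\max_{t\le T}\max_iQ^i_t(x)$. With probability at least $1-\delta$, $\|V^*-V^{\bar\pi}\|\le CH^{5/2}\sqrt{\alpha\iota}$. Hence $\tilde O(H^6/(\mu_{\min}\epsilon^2))$ iterations suffice for $\epsilon\le1$.*

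### 3.3 Proof Sketch of Theorem 1

**Step I: Bounding the disagreement.** Along any policy, the discounted sum of the one-step standard deviations of $V^*$ is $O(H^{3/2})$. The inner recursion then gives $\|\nu_t\|=O(U)$, where $U=H^{3/2}\sqrt{\alpha\iota}$.

**Step II: Bounding the Bellman residual.** A perturbation of size $U$ can move the tables by $HU$, but it cannot move them quickly. This limits the residual to $O(\kappa\sqrt H\,U)$.

**Step III: Bounding the policy loss.** The loss of a greedy policy is at most $2H$ times the residual.

The complete proofs of Theorem 1 and Corollary 2 are in Appendix A.

## 4 Lower Bound

### 4.1 Finite-time Analysis

**Theorem 2.** *There is a universal constant $H_0$ with the following property. Let $H\ge H_0$, $1\le\kappa\le H$ and $\exp(-H^{1/20})\le\epsilon\le H^{-12}$. There are an MDP with $D\le H^8$ and a distribution $\mu$ with $\mu_{\max}/\mu_{\min}=\kappa$ such that, for every $\alpha\in(0,1)$ and every*

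$$T\le\frac{H^7\min\{\kappa^2,H\}}{\mu_{\min}\,\epsilon^2\ln^{15}(1/\epsilon)},\tag{4}$$

*asynchronous double Q-learning satisfies $\|V^*-V^{\hat\pi_T}\|>\epsilon$ with probability at least $0.9$. The same holds for synchronous double Q-learning, with $\kappa=\mu_{\min}=1$.*

The synchronous result also holds for rewards in $[0,1]$, with loss $\epsilon/2$. Indeed, replacing $R$ by $(R+1)/2$ halves each table and adds a common number to all its entries, which changes no greedy action.

**Comparison with existing results:** Q-learning finds an $\epsilon$-optimal policy in $\tilde O(H^6/(\mu_{\min}\epsilon^2))$ iterations on every MDP (Li et al., 2024, and Remark 1 below). Take $\epsilon=H^{-12}$. On our instance, optimally tuned double Q-learning is slower by a factor $\tilde\Omega(H)$ under synchronous sampling, and by $\tilde\Omega(H^2)$ when $\sqrt H\le\kappa\le H$.

### 4.2 Proof Idea of Theorem 2

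Simple examples rule out learning rates that are large or that have $\alpha\mu_{\min}T=O(H)$. For the remaining rates, put $\sigma=\sqrt{\alpha H}$. This is the noise level of an action that changes the value by $\pm H$ with probability $1/H$. Measure time in units of $1/\alpha$ updates per entry, and ignore logarithms.

**Step I: Building a disagreement.** Arrange states in layers along two rails. Staying on a rail costs $b$, and crossing is free. Suppose table 2 always heads for rail 2. Table 1 evaluates these choices, so it rates rail 1 higher by $b$. It is then almost willing to pay $b$ to stay on rail 1, and selection among a few noisy actions tips the balance. The same holds with the roles exchanged. The cost can grow by $\sigma$ per layer, up to $H\sigma$.

**Step II: Turning the disagreement into a drop.** A block of three layers lowers both tables by $H\sigma$ at a prescribed time. It passes the disagreement on almost intact, so about $H$ blocks can be chained.

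**Step III: Aligning the drops.** A clock driven by sampling noise triggers the blocks so that their drops reach the last layer together. Both tables fall by $H^2\sigma$ within time $\sqrt H$.

**Step IV: Trapping the policy.** The estimate of a self-loop with cost $H^{3/2}\sigma$ falls more slowly, so the loop becomes greedy. Following it forever loses $H^{5/2}\sigma=H^3\sqrt\alpha$. If the loop is sampled less often, its cost can be larger by a factor $\min\{\kappa,\sqrt H\}$.

The construction is in Appendix B and its analysis is in Appendix C.

## 5 Discussion and Conclusion

We determined, up to logarithmic factors, the worst-case time complexity of the greedy policy of double Q-learning with a constant learning rate at high accuracy. It exceeds that of Q-learning by a power of the horizon. Separating selection from evaluation leaves noise in the selection, and in a multi-step problem the two tables can reinforce each other's wrong choices.

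Our lower bound concerns the worst starting state of a large, specially built MDP, at polynomially small $\epsilon$. It does not describe typical instances. Matching bounds for moderate $\epsilon$, for decaying learning rates, and for sampling along one Markov trajectory are not proved here.

# Supplementary Materials

## A Proofs of Theorem 1 and Corollary 2

We use Freedman's inequality in the following form. Suppose martingale differences are bounded by $M$ and have total conditional variance at most $\Sigma^2$. Then their sum has absolute value at most $C(\Sigma\sqrt\iota+M\iota)$ with probability at least $1-2e^{-\iota}$.

**Lemma 1.** *Fix a pair $x$, a table $i$, times $t_0\le t$ and $\vartheta\in(0,2]$. Let $\Delta_l$ be a function of the past and of the sample of $x$ at iteration $l$, with $|\Delta_l|\le M$ and $\mathbb E_l\Delta_l^2\le v^2$. Put $\xi_l=\alpha(\chi^i_l(x)\Delta_l-\mathbb E_l[\chi^i_l(x)\Delta_l])$. For any $\iota>0$, with probability at least $1-2e^{-\iota}$,*

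$$\Big|\sum_{l=t_0}^{t-1}(1-\vartheta\eta(x))^{t-1-l}\xi_l\Big|\le C\big(v\sqrt{\alpha\iota/\vartheta}+\alpha M\iota\big).$$

*Proof.* We have $|\xi_l|\le2\alpha M$ and $\mathbb E_l\xi_l^2\le\alpha\eta(x)v^2$. The squared weights sum to at most $1/(\vartheta\eta(x))$. Apply Freedman's inequality. $\square$

When the bounds on $\Delta_l$ hold only on an event determined by the past, we apply the lemma with $\Delta_l$ set to zero outside that event.

For a function $w\ge0$ on pairs, let $\bar w$ solve $\bar w=w+\gamma P\max_a\bar w$. This is the optimal Q-function for the reward $w$.

**Lemma 2.** *Let $\varsigma(x)$ be the standard deviation of $V^*(s')$ for $s'\sim P(\cdot|x)$. Then $\|\bar\varsigma\|\le\sqrt{12}\,H^{3/2}$.*

*Proof.* Let $G=H-V^*\in[0,2H]$. For $x=(s,a)$, the inequality $Q^*(x)\le V^*(s)$ gives $PG(x)\ge G(s)-2$. Hence $(PG(x))^2\ge G(s)^2-8H$, and

$$\varsigma(x)^2\le\gamma P(G^2)(x)-G(s)^2+12H.$$

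Along any policy this telescopes to $\mathbb E\sum_k\gamma^k\varsigma(x_k)^2\le12H^2$. The Cauchy–Schwarz inequality completes the proof. $\square$

**Lemma 3.** *Let $(X_t)_{t\in\mathbb Z}$ be bounded and satisfy $X_{t+1}=(1-\eta)X_t+\eta(\mathcal TX_t+e_t)$ with $\|e_t\|\le U$. Then $\|X_t-Q^*\|\le HU$ and $\|\mathcal TX_t-X_t\|\le5\kappa\sqrt H\,U$.*

*Proof.* Put $Y_t=\mathcal TX_t+e_t$. Then $X_t=\sum_{l\ge1}\eta(1-\eta)^{l-1}Y_{t-l}$. Hence $\sup_t\|X_t-Q^*\|\le\gamma\sup_t\|X_t-Q^*\|+U$, which is the first claim.

For the second, set $\zeta=2\eta_{\max}/\sqrt H\le1$ and $z=1/(1+\zeta)$. Define

$$E=\sup_{t\in\mathbb Z,\ h\ge0}\big\{\|X_{t+h}-X_t\|-2HU(1-z^h)\big\}\in[0,\infty).$$

Since $\mathcal T$ is a $\gamma$-contraction, $\|Y_{t+h}-Y_t\|\le2HU(1-\gamma z^h)+\gamma E$. Fix a pair and suppress it in the notation. Then

$$X_{t+h}-X_t=\sum_{j=0}^{h-1}\sum_{l\ge1}\eta^2(1-\eta)^{h-1-j}(1-\eta)^{l-1}(Y_{t+j}-Y_{t-l}).$$

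With $\Sigma=\sum_{j=0}^{h-1}(1-\eta)^{h-1-j}z^j$, this gives

$$|X_{t+h}-X_t|\le2HU\Big(1-(1-\eta)^h-\frac{\gamma\eta^2}{\eta+\zeta}\Sigma\Big)+\gamma E.$$

Now $z^h-(1-\eta)^h=(z-1+\eta)\Sigma$. Since $\eta\le1/2$,

$$(z-1+\eta)(\eta+\zeta)=\eta^2-\frac{(1-\eta)\zeta^2}{1+\zeta}\le\eta^2-\frac{\zeta^2}{4}\le\gamma\eta^2.$$

Thus $|X_{t+h}-X_t|\le2HU(1-z^h)+\gamma E$. It follows that $E\le\gamma E$, so $E=0$. Taking $h=1$ gives $\eta|Y_t-X_t|\le2HU\zeta=4\eta_{\max}\sqrt H\,U$. Dividing by $\eta$ and using $\|e_t\|\le U$ proves the claim. $\square$

Put $N=\lfloor T/4\rfloor$ and $\rho=1-\eta_{\min}/H$. The condition on $T$ in Theorem 1 ensures that $2H\rho^N\le\sqrt\alpha$. For a starting time $t_0$, define $W^i_{t_0}=0$ and $W^i_{t+1}=(1-\eta)W^i_t+\xi^i_t$.

**Proposition 1.** *Let $t_0\le2N$. Suppose $|W^i_t|\le w$ for both tables and all $t\in[t_0,T]$, and $\|\bar w\|\ge2H\rho^N$. Then $\|Q^i_t-Q^*\|\le7H\|\bar w\|$ for $t\in[t_0+2N,T]$, and*

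$$\|\mathcal T\hat Q_T-\hat Q_T\|\le32\sqrt H\min\{\kappa,\sqrt H\}\|\bar w\|.$$

*Proof.* Let $\tilde\nu_t=\nu_t-W^B_t+W^A_t$. By (2), $\tilde\nu_{t+1}=(1-\eta)\tilde\nu_t+\eta\gamma P(V^A_t-V^B_t)$. Induction using (3) and the equation for $\bar w$ gives

$$|\tilde\nu_t|\le2(\bar w-w)+2H\rho^{t-t_0},\qquad|\nu_t|\le2\bar w+2H\rho^{t-t_0}.\tag{5}$$

So $\|\nu_t\|\le3\|\bar w\|$ for $t\ge t_0+N$. By (2) and (3), from that time on $Q^i_t-W^i_t$ obeys the recursion of Lemma 3, with perturbations $\|e_t\|\le4\|\bar w\|$.

Set $e_t=0$ outside $[t_0+N,T)$. Let $X_t$ obey the same recursion, with $X_t=Q^*$ for $t\le t_0+N$. The recursion is a $\rho$-contraction. Hence, for $t\in[t_0+2N,T]$,

$$\|Q^i_t-X_t\|\le\|w\|+\rho^N(2H+\|w\|)\le3\|\bar w\|.$$

In particular $\|\hat Q_T-X_T\|\le6\|\bar w\|$. Both claims follow from Lemma 3, because $Q\mapsto\|\mathcal TQ-Q\|$ is 2-Lipschitz and vanishes at $Q^*$. $\square$

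**Proof of Theorem 1.** We apply Lemma 1 twice with $\vartheta=1$, to all entries and times. The total failure probability is at most $\delta$.

**Step I: A crude bound.** Take $t_0=0$ and $v=M=2H$. Then $w=CH\sqrt{\alpha\iota}$ is admissible in Proposition 1. For $t\ge2N$, we obtain $\|Q^i_t-Q^*\|\le CH^3\sqrt{\alpha\iota}\le\sqrt H$.

**Step II: A variance-dependent bound.** When both tables are within $\sqrt H$ of $Q^*$, (3) gives $\|V^i_t-V^*\|\le3\sqrt H$. Hence $(\mathbb E_t\Delta^i_t(x)^2)^{1/2}\le\varsigma(x)+5\sqrt H$. For $t_0=2N$, we may therefore take $w=C\sqrt{\alpha\iota}(\varsigma+\sqrt H)$. Lemma 2 gives $\|\bar w\|\le CH^{3/2}\sqrt{\alpha\iota}$, and Proposition 1 gives the table bound.

**Step III: The policy.** If $\pi$ is greedy for $Q$, then contraction shows that both $\|Q-Q^*\|$ and $\|Q-Q^\pi\|$ are at most $H\|\mathcal TQ-Q\|$. Thus $\|V^*-V^\pi\|\le2H\|\mathcal TQ-Q\|$. Apply the residual bound of Proposition 1. $\square$

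**Proof of Corollary 2.** Work on the same event. Every mean target $r+\gamma PV^{\bar i}_t$ is at most $\mathcal T\bar Q$, and so is the initial table $0$. Unrolling (2) and using Step I gives $\bar Q\le\mathcal T\bar Q+CH\sqrt{\alpha\iota}$. Iterating the monotone Bellman operator of $\bar\pi$ gives $Q^{\bar\pi}\ge\bar Q-CH^2\sqrt{\alpha\iota}$. Therefore $V^{\bar\pi}\ge\max_a\hat Q_T-CH^2\sqrt{\alpha\iota}$, and the table bound completes the proof. $\square$

**Remark 1.** Li et al. (2024) assume deterministic rewards. Their bound also holds in our model. For Q-learning, with $\eta=\alpha\mu$, we have $|\max_aQ_t-V^*|\le\max_a|Q_t-Q^*|$, so the induction (5) applies to $Q_t-Q^*$ itself. Steps I–III then give table error $O(H^{3/2}\sqrt{\alpha\iota})$ and policy loss $O(H^{5/2}\sqrt{\alpha\iota})$.

## B Construction of the Hard MDP

Set

$$L=\lceil20\ln(1/\epsilon)\rceil,\quad n=\lfloor H/L^3\rfloor,\quad J=\lceil H\rceil,\quad\lambda=\gamma^2,\quad\theta=1-\lambda,\quad\bar\kappa=\min\{\kappa,\sqrt n\}.$$

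Asymptotic notation refers to $H\to\infty$, uniformly in the other parameters. Thus $L\to\infty$, $L=O(H^{1/20})$, $\theta\asymp1/H$ and $\lambda^{5n}\to1$.

Each pair has a *weight*, and $\mu$ is proportional to the weights. Weights are 1 and rewards are 0 unless stated otherwise. There are three absorbing states $s_+,s_-,s_0$, each with one action, and with rewards $1,-1,0$.

**The corridor.** One state has two actions. *Quit* leads to $s_0$ and wins ties. *Walk* has reward $-1$ and enters a line of $\lceil22H\rceil$ single-action states that ends in $s_+$. The pairs in this line have weight $1/\kappa$.

**The bandit.** One state has $L+1$ actions, all leading to $s_0$. One action has reward $2\epsilon$. The others have reward $\pm1$ with equal probabilities.

**The modules.** For each power of two $\sigma\in[\epsilon H^{-3},H^{-11}]$, include $L$ disjoint copies of the module below. A *quiet move* reaches its destination with probability $\gamma$ and goes to $s_0$ otherwise. A *noisy move* reaches its destination with probability $\gamma$, and otherwise goes to $s_+$ or $s_-$ with equal probabilities.

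1. **Seed.** States $z,z'$ each have one action, a noisy move to the other.

2. **Clock.** State $p_1$ has one action, a noisy move to itself. State $p_2$ has two actions: a quiet move to $p_1$, and a transition to $s_0$. State $p_3$ has one action, which stays at $p_3$ with probability $\gamma$ and goes to $p_2$ otherwise.

3. **Locks.** States are arranged in layers, each with two rails $j\in\{1,2\}$. Write $\bar j=3-j$. A move to a rail has as its destination a uniform state of that rail in the preceding layer. In a *lock with cost $b$*, a state on rail $j$ has these actions:
   - *cross*, a quiet move to rail $\bar j$;
   - *stay*, a move to rail $j$ with reward $-b$.

   A *quiet lock* has one state per rail, with one stay action, which is a quiet move. A *noisy lock* has $L^2$ states per rail, each with $L$ stay actions, which are noisy moves.

   Layer 0 has rail 1 equal to $\{z\}$ and rail 2 equal to $\{s_0\}$. For $\ell=1,\dots,n$, layer $\ell$ is a noisy lock with cost $b_\ell=(L+\beta\ell)\sigma$. The small universal constant $\beta>0$ is fixed in Lemma 5. Layer $n+1$ is a quiet lock with cost $m_0=\beta n\sigma/2$.

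4. **Blocks.** For each multiple $Y$ of $\sigma H^{-5}$ in $[\sigma/2,\sigma H]$, attach a separate sequence of $n$ blocks after layer $n+1$. For $k=1,\dots,n$, put
$$m_k=\lambda^3m_{k-1}-\sigma/L,\qquad h_k=2\lambda^2m_{k-1},\qquad\tau_k=-3(n-k).$$
Note that $m_k\asymp h_k\asymp n\sigma$. Block $k$ has three consecutive layers.
   - *Gate layer.* Rail $j$ has a state $\mathsf G_\omega$ for each $\omega\in\{0,1/J,\dots,1\}$. The state $\mathsf G_0$ has one action, a quiet move to rail $j$. For $\omega>0$, let $\tau_{k,\omega}=\tau_k+\ln(1/\omega)$, and give $\mathsf G_\omega$ two actions. *Drop* is a quiet move to rail $\bar j$ with reward $-\lambda m_{k-1}$. *Pass* is a quiet move to rail $j$, except that probability $H^{-3}$ is diverted from $s_0$ to $p_3$. Its reward is $-H^{-3}\gamma^{-1}Ye^{-\theta\tau_{k,\omega}}$.
   - *Ladder layer.* Each rail has one state, with an action for each $\omega$. This action is a quiet move along the same rail, whose destination is $\mathsf G_\omega$ with probability $\omega$ and $\mathsf G_0$ otherwise. Its reward is $-(1-\omega)(h_k-\sigma/L^2)$.
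   - *Lock layer.* This is a quiet lock with cost $m_k$.

5. **Trap.** Each sequence of blocks is followed by a state $s_\star$ with two actions. *Exit* is a quiet move to rail 1 of the last lock. *Loop* returns to $s_\star$ surely, has weight $1/\bar\kappa$, and has reward $-g$, where $g=\bar\kappa\sigma n^{3/2}/L$.

There are at most $L^2$ modules, each with $O(H^7n)$ pairs. Hence $D=O(H^8/L)\le H^8$. Every reward in a module has absolute value at most $\sigma H^2\le1$. The MDP does not depend on $\alpha$ or $T$.

## C Proof of Theorem 2

We show that the policy fails with probability $1-o(1)$, treating both sampling schemes together. Since $\mu_{\min}\ge H^{-9}$, (4) gives $T\le\epsilon^{-4}$. Also $D\le\epsilon^{-1}$.

Concentration bounds are applied with $\iota=L$. Each fails with probability $O(\epsilon^{20})$, which permits union bounds over all entries and pairs of times. We also use the Berry–Esseen theorem: a sum of independent centered terms bounded by $M$, with variance $\Sigma^2$, is within $O(M/\Sigma)$ of $\mathcal N(0,\Sigma^2)$ in Kolmogorov distance.

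### Step I: Excluding extreme learning rates

Suppose first that $\alpha\mu_{\min}T\le8H$. The entries along the corridor are nonnegative and nondecreasing, because by induction each stays below its current target. Let $M_t(l)$ be the expected sum of the two entries at distance $l$ from $s_+$. By (2), $M_{t+1}(l)\le M_t(l)+\eta_{\min}M_t(l-1)$, and $M_t(0)\le2H$. For $l=\lceil22H\rceil$,

$$M_T(l)\le2H(\eta_{\min}T)^l/l!\le2H\,2^{-l}.$$

With probability $1-o(1)$, both entries at the entrance of the line stay below 1. Then the entries of *walk* are nonpositive, and the output policy quits. This loses $\gamma^{l+1}H-1>\epsilon$.

Suppose next that $\alpha\mu_{\min}T>8H$ and $\alpha>H^{-23}$. With probability $1-o(1)$, each bandit entry is updated at least $1/\alpha$ times. Given such a schedule, the output entries of the $L$ random actions are independent Rademacher sums with variance at least $c\alpha$. By symmetry and the Paley–Zygmund inequality, each exceeds $c'\sqrt\alpha>2\epsilon$ with probability at least $c'$, for a universal $c'>0$. The entry of the optimal action is at most $2\epsilon$. So the policy loses $2\epsilon$ with probability $1-o(1)$.

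From now on, assume

$$8H/(\mu_{\min}T)<\alpha\le H^{-23}.\tag{6}$$

By (4), one of the scales satisfies $\sigma\le\sqrt{\alpha H}<2\sigma$. We consider only its $L$ modules.

### Step II: Isolating the noise

Now let $\eta=\alpha\mu_{\max}/2$ denote the rate of a pair of weight 1. Use the time variable $\tau=\eta(t-T)$, and extend all processes as step functions. The run ends at $\tau=0$ and starts at $-\eta T<-4H$. Define

$$F_Kf(\tau)=\frac1K\int_{-\eta T}^{\tau}e^{-(\tau-u)/K}f(u)\,du,\qquad F=F_1.$$

Let $\zeta_t(x)$ be $1$, $-1$ or $0$ according as $s'_t(x)$ is $s_+$, $s_-$ or neither. Put $v_t=H(1-(1-\eta/H)^t)$ and

$$Z^i_t(x)=\sum_{l<t}(1-\eta)^{t-1-l}\,\alpha\gamma v_l\,\chi^i_l(x)\zeta_l(x).$$

Within a module, $Z^i(x)$ vanishes unless $x$ is a noisy move.

We will repeatedly meet two entries $u,u'$ of weight 1 whose mean targets are $\varrho u'+f$ and $\varrho u+f'$. For these, (2) gives

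$$(u\pm u')_{t+1}=\big(1-(1\mp\varrho)\eta\big)(u\pm u')_t+\eta(f\pm f')_t+(\xi\pm\xi')_t.\tag{7}$$

**Lemma 4.** *With probability $1-o(1)$, the following hold at all times.*

*(a) The entries of $s_\pm$ equal $\pm v_t+O(\sigma\sqrt L)$, and those of $s_0$ equal zero.*

*(b) All entries in the modules are $O(\sigma H^3)$.*

*(c) Every pair $x$ of weight $1/K$ in the modules satisfies*

$$Q^i(x)=F_K\big[r(x)+\gamma PV^{\bar i}(x)\big]+Z^i(x)+O(\sigma H^{-8}).\tag{8}$$

*Proof.* (a) The claim for $s_0$ is immediate. Apply (7) to the two entries of $s_+$, with $\varrho=\gamma$ and $f=f'=1$. Lemma 1 with $v=M=2H$ gives $|u-u'|=O(H\sqrt{\alpha L})\le1$. Since $u,u'\in[0,H]$, we then have $|\Delta^i_t|\le2$. A second application, with $v=M=2$, gives $u-u'=O(\sqrt{\alpha L})$ and $u+u'=2v_t+O(\sqrt{\alpha HL})$. The state $s_-$ is symmetric.

(b) By (a), the states $s_\pm$ together contribute $O(\sigma\sqrt L/H)$ to the mean target of a noisy move. Let $M$ be the largest absolute module entry during the run. Unrolling (2) and using Lemma 1 gives $M\le\sigma H^2+\gamma M+O(H\sqrt{\alpha L})$.

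(c) By (a) and (b), $\Delta^i_t-\gamma v_t\zeta_t=O(\sigma H^3)$. Since $\zeta_t$ is centered, Lemma 1 shows that the filtered noise in (2) equals $Z^i+O(\sigma H^3\sqrt{\alpha L})$. By (6), this error is $O(\sigma H^{-8})$. The discrete filter and $F_K$ have one-step coefficients $\eta/K$ and $1-e^{-\eta/K}$. Their outputs on an input $f$ therefore differ by $O(\eta\sup|f|)$, which is smaller still. $\square$

Call a schedule *regular* if every entry of weight 1 is updated between $1/(2\alpha)$ and $2/\alpha$ times in every time interval of length 1. Chernoff's bound shows that the schedule is regular with probability $1-o(1)$.

**Lemma 5.** *There is a universal $\beta>0$ such that, with probability $1-o(1)$, the following hold for all $\tau\in[-H,0]$, both tables $i$, and all noisy locks.*

*(a) Every stay action has $|Z^i|=O(\sigma\sqrt L)$.*

*(b) At every state, some stay action has $Z^i\ge3\beta\sigma$.*

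*(c) Let $\hat a(s)$ be the stay action preferred by table $\bar i$ at $s$. On each rail, the average of $Z^i(s,\hat a(s))$ is $O(\sigma/\sqrt L)$.*

*Proof.* Condition on a regular schedule and fix the time. Each $Z^i(x)$ is a sum of independent centered terms bounded by $\alpha H=O(\sigma^2)$. Since $\mathbb E\zeta_l^2=1/H$, and $v_l\asymp H$ for $\tau\ge-2H$, its variance is of order $\alpha H\asymp\sigma^2$. Freedman's inequality gives (a).

For small $\beta$, Berry–Esseen gives $\mathbb P(Z^i(x)\ge3\beta\sigma)\ge1/3$. These events are independent across actions. So (b) fails at a given state and time with probability at most $(2/3)^L\le\epsilon^8$. There are $O(\epsilon^{-5})$ such cases.

For (c), condition also on all samples outside this layer, and on the samples that table $\bar i$ uses in this layer. No transition leads back to the layer, so this determines table $\bar i$ on the layer, and hence every $\hat a(s)$. The samples used by table $i$ in the layer remain independent with their original laws. The average over $L^2$ states is therefore a centered sum with variance $O(\sigma^2/L^2)$. Apply Freedman's inequality. $\square$

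### Step III: Starting the seed and the clock

Put $\Lambda=10nL\asymp H/L^2$.

**Lemma 6.** *With probability $1-o(1)$, there are a module and a grid value $Y$ such that, on $[-\Lambda,0]$,*

$$Q^A(z),\ -Q^B(z)\in[\sigma\sqrt H/2,\ \sigma H],\qquad V^i(p_3)=Ye^{-\theta\tau}+O(\sigma H^{-5})\quad(i=A,B).$$

*Proof.* In one module, consider the three pairs of entries

$$(Q^A(z),Q^B(z')),\qquad(Q^B(z),Q^A(z')),\qquad(Q^A(p_1),Q^B(p_1)).$$

Each obeys (7) with $\varrho=\lambda$ and $f,f'=O(\sigma\sqrt L/H)$. For each of them, define

$$S_t=\tfrac12\sum_{l<t}(1-\theta\eta)^{t-1-l}\,\alpha\gamma v_l\,(\chi_l\zeta_l+\chi'_l\zeta'_l),$$

where unprimed and primed variables belong to its two entries. Call these sums $S^1,S^2,S^3$.

Here $\mathbb E_t\Delta_t^2=O(H)$, so Lemma 1 gives $u-u'=O(\sigma\sqrt L)$. Splitting off $\gamma v_t\zeta_t$ as in Lemma 4(c) gives $(u+u')/2=S+O(\sigma\sqrt L)$. Thus both entries equal $S+O(\sigma\sqrt L)$ at all times.

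Given a regular schedule, the sums $S$ use disjoint samples, within and across modules, so they are independent. Their variances are $O(\sigma^2H)$. The terms from an interval of length $3\Lambda$ have total variance $O(\sigma^2\Lambda)$. Freedman's inequality therefore gives

$$|S|=O(\sigma\sqrt{HL}),\qquad|S(\tau)-S(\tau')|=O(\sigma\sqrt{H/L})\quad\text{for }|\tau-\tau'|\le3\Lambda.\tag{9}$$

Moreover, $S(0)$ is a multiple of $S(-H)$, with coefficient in $(0,1)$, plus an independent sum. Both $S(-H)$ and that sum have variance of order $\sigma^2H$. By Berry–Esseen, the event

$$S^1(0)\ge\sigma\sqrt H,\quad S^2(0)\le-\sigma\sqrt H,\quad S^3(-H)\in[\sigma\sqrt H,2\sigma\sqrt H],\quad S^3(0)\le-\sigma\sqrt H$$

has conditional probability at least a positive constant. With probability $1-o(1)$, it holds in one of the $L$ modules. Fix that module. The claim for $z$ follows from (9).

At $p_2$, the action leading to $s_0$ has entries zero. By (8), both entries of the other action equal $\lambda FS^3+O(\sigma\sqrt L)$. A table selects this action only when its own entry is nonnegative. Consequently:

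- $-O(\sigma\sqrt L)\le V^i(p_2)\le O(\sigma\sqrt{HL})$ at all times;
- $V^i(p_2)\ge\sigma\sqrt H/2$ on $[-H-\Lambda,-H]$;
- $V^i(p_2)=0$ on $[-2\Lambda,0]$.

The entries of $p_3$ obey (7) with $\varrho=\lambda$ and forcing terms $\gamma V^i(p_2)/H$. By Lemma 1, their accumulated noise is $O(\sigma H^3\sqrt{\alpha HL})=O(\sigma H^{-7})$. The forcing vanishes on $[-2\Lambda,0]$. There the difference of the entries decays at rate $1+\lambda$, and their sum decays at rate $\theta$. Hence both entries equal $Y_0e^{-\theta\tau}+O(\sigma H^{-7})$ on $[-\Lambda,0]$, where

$$c\,\frac\Lambda H\,\sigma\sqrt H-O(\sigma\sqrt L)\le Y_0\le O(\sigma\sqrt{HL}).$$

Thus $Y_0\in[\sigma,\sigma H]$. Round it down to the grid. $\square$

### Step IV: Propagating the disagreement

The rest of the proof is deterministic on the events of Lemmas 4–6. Fix the module and the value $Y$ from Lemma 6.

Rename the tables $(Q^1,Q^2)=(Q^A,Q^B)$ on even layers and $(Q^1,Q^2)=(Q^B,Q^A)$ on odd layers, and rename $V$ and $Z$ likewise. Now $Q^j$ takes its targets from $V^j$ in the preceding layer. The value $V^j$ is still $Q^j$ at the action selected by table $\bar j$. For any layer, averaging over the states of a rail, define

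$$y^j=V^j(\text{rail }\bar j),\qquad d^j=V^j(\text{rail }j)-y^j.$$

Estimates for layer $\ell$ are asserted on $[-\Lambda+\ell L,0]$. When $F$ is applied to an estimate from the preceding layer, earlier times contribute $O(e^{-L}\sigma H^3)$, by Lemma 4(b). We absorb this error, and $F$ then acts as the identity on constants. Including the trap, there are $4n+2$ layers, so all estimates hold on $[-5nL,0]$.

Consider a lock with cost $b$, and let $y,d$ refer to its preceding layer. By (8), a state on rail $j$ has entries

$$\begin{aligned}Q^j(\text{stay})&=\lambda F(y^j+d^j)-b+Z^j,&Q^j(\text{cross})&=\lambda Fy^j,\\Q^{\bar j}(\text{stay})&=\lambda Fy^{\bar j}-b+Z^{\bar j},&Q^{\bar j}(\text{cross})&=\lambda F(y^{\bar j}+d^{\bar j}).\end{aligned}\tag{10}$$

The errors are $O(\sigma H^{-8})$ in a quiet lock and $o(\sigma)$ in a noisy lock.

Call the lock *engaged* if, at every state on each rail $j$, table $j$ selects a stay action and table $\bar j$ selects cross. For an engaged lock, (10) and Lemma 5(c) give

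$$d^j_{\rm new}=b,\qquad y^j_{\rm new}=\lambda Fy^j-b,\tag{11}$$

with errors of the same respective sizes. In particular, errors in $d^j$ do not accumulate.

We claim that $d^j\ge b_\ell-\beta\sigma$ in layers $\ell=0,\dots,n$, where $b_0=L\sigma$. Lemma 6 gives this for $\ell=0$. Suppose it holds in layer $\ell-1$. Since $\theta b_\ell=o(\sigma)$,

$$\lambda Fd^j-b_\ell\ge-2\beta\sigma-o(\sigma).$$

By (10) and Lemma 5(b), table $j$ stays on rail $j$. Table $\bar j$ crosses, because $d^{\bar j}\ge0$ and $b_\ell\ge L\sigma$ dominates the noise in Lemma 5(a). The lock is engaged, and (11) proves the claim.

The quiet lock in layer $n+1$ is also engaged, since $m_0\le b_n/2$. Denote its outputs by $y^j_0,d^j_0$. Iterating (11) gives

$$d^j_0=m_0+O(\sigma H^{-8}),\qquad y^j_0=-y_*+O(\sigma H),\tag{12}$$

where $y_*\ge0$ depends on neither $j$ nor $\tau$.

### Step V: Producing a timed drop in each block

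**Proposition 2.** *For $k=1,\dots,n$, the outputs of the lock in block $k$ satisfy*

$$d^j_k=m_k+O(\sigma H^{-8}),\qquad y^j_k=\lambda^3F^3y^j_{k-1}-m_k-\lambda h_kF^2\mathbf 1_{\{\tau>\tau_k\}}+O(\sigma/L^2).$$

*Proof.* We use induction, starting from (12). Write $y^j=y^j_{k-1}$, $m=m_{k-1}$ and $h=h_k=2\lambda^2m$.

*Gate layer.* At $\mathsf G_\omega$ on rail $j$, with $\omega>0$, (8) gives the following up to $O(\sigma H^{-8})$:

$$\begin{aligned}Q^j(\text{pass})&=\lambda Fy^j+\lambda m+\phi,&Q^j(\text{drop})&=\lambda Fy^j-\lambda m,\\Q^{\bar j}(\text{pass})&=\lambda Fy^{\bar j}+\phi,&Q^{\bar j}(\text{drop})&=\lambda Fy^{\bar j},\end{aligned}$$

where

$$\phi(\tau)=H^{-3}\gamma^{-1}Y\big(e^{-\theta\tau}-e^{-\theta\tau_{k,\omega}}\big).$$

Here we used Lemma 6 and the fact that $F$ multiplies $e^{-\theta\tau}$ by $1/(1-\theta)=\gamma^{-2}$, up to the absorbed error.

We have $|\phi|=O(\sigma H^{-2})$, so table $j$ always passes. We also have $|\phi|\ge c\sigma H^{-7}$ when $|\tau-\tau_{k,\omega}|\ge H^{-3}$. Outside that short interval, table $\bar j$ therefore passes before $\tau_{k,\omega}$ and drops afterwards. Hence, up to $O(\sigma H^{-2})$,

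$$V^j(\mathsf G_\omega)=\lambda Fy^j+\lambda m-2\lambda m\mathbf 1_{\{\tau>\tau_{k,\omega}\}},\qquad V^{\bar j}(\mathsf G_\omega)=\lambda Fy^{\bar j}.$$

Inside the short interval, the first formula may be off by $O(m)$. After applying $F$, this contributes $O(mH^{-3})=O(\sigma H^{-2})$. For $\mathsf G_0$, the same formulas hold without the indicator.

*Ladder layer.* Put $f(\tau)=\min\{1,e^{\tau_k-\tau}\}=1-F\mathbf 1_{\{\tau>\tau_k\}}$. The switching times were chosen so that

$$\omega\big(1-F\mathbf 1_{\{\tau>\tau_{k,\omega}\}}\big)=\min\{\omega,f\}.$$

Thus the ladder state on rail $j$ has the following entries, up to $O(\sigma H^{-2})$:

$$\begin{aligned}Q^j(\omega)&=\lambda^2F^2y^j-h/2+h\min\{\omega,f\}+(1-\omega)\sigma/L^2,\\Q^{\bar j}(\omega)&=\lambda^2F^2y^{\bar j}-(1-\omega)(h-\sigma/L^2).\end{aligned}$$

As functions of $\omega$, the second expression increases, while the first increases up to $f$ and then decreases. All slopes have absolute value at least $\sigma/L^2$. The change over one grid step on either side of $f$ is thus at least $\sigma/(L^2J)$, which dominates the errors.

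So table $\bar j$ selects $\omega=1$, and table $j$ selects some $\omega$ with $|\omega-f|\le1/J$. Since $h/J=O(\sigma/L^3)$, the ladder values are, up to $O(\sigma/L^2)$,

$$V^j(\text{rail }j)=\lambda^2F^2y^j-h(1-f)+h/2,\qquad V^j(\text{rail }\bar j)=\lambda^2F^2y^j-h(1-f).$$

*Lock layer.* The ladder layer has $d^j=\lambda^2m+O(\sigma/L^2)$. Hence $\lambda Fd^j-m_k=\sigma/L+O(\sigma/L^2)$, and by (10) the lock is engaged. Equation (11) gives both claims. $\square$

### Step VI: Trapping the greedy policy

Let $\Gamma_l$ be a sum of $l$ independent exponential variables of mean 1. Then $F^l\mathbf 1_{\{\tau>\tau_k\}}=\mathbb P(\Gamma_l\le\tau-\tau_k)$. Let $X^A,X^B$ be the two entries of *exit* at $s_\star$. Iterating Proposition 2 from (12), and applying (8) once more, gives $|X^i-\Psi|\le E$ with $E=C\sigma H$, where

$$\Psi(\tau)=-\Psi_0-\sum_{k=1}^n\lambda^{3(n-k)+2}h_k\,\mathbb P\big(\Gamma_{3(n-k)+3}\le\tau+3(n-k)\big)$$

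for a constant $\Psi_0\ge0$. The function $\Psi$ is nonpositive and nonincreasing. For $k\le n/2$, the central limit theorem shows that the probability in the $k$th term grows by at least a constant between $\tau=-\sqrt n$ and $\tau=0$. Therefore

$$\Psi(-\sqrt n)-\Psi(0)\ge cn^2\sigma.\tag{13}$$

Return to the labels $A,B$. By (8), the entries of *loop* are within $O(\sigma H^{-8})$ of the absolutely continuous functions $K^i=F_{\bar\kappa}[-g+\gamma V^{\bar i}(s_\star)]$. Almost everywhere,

$$\bar\kappa\dot K^i=-g+\gamma V^{\bar i}(s_\star)-K^i.$$

Note that $E=o(g)$, because $L=O(H^{1/20})$.

First consider $[-\sqrt n-\bar\kappa L,-\sqrt n]$. Here both exit entries are at least $x_0=\Psi(-\sqrt n)-E\le0$. If $K^i<x_0-g$, then table $i$ selects exit, so $V^{\bar i}(s_\star)\ge x_0$ and $\bar\kappa\dot K^i\ge x_0-g-K^i$. The positive part of $x_0-g-K^i$ thus shrinks by a factor $e^{-L}$ over this interval. It follows that

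$$K^i(-\sqrt n)\ge\Psi(-\sqrt n)-2g.$$

Next consider $[-\sqrt n,0]$, and put $\underline K=\min\{K^A,K^B,0\}$. If table $i$ selects loop, then $V^{\bar i}(s_\star)\ge\underline K-E$. If it selects exit, then $V^{\bar i}(s_\star)=X^{\bar i}\ge X^i-2E\ge\underline K-3E$. Since $\underline K\le0$, almost everywhere

$$\bar\kappa\,\frac{d\underline K}{d\tau}\ge-g-3E\ge-2g.$$

Using $\bar\kappa\le\sqrt n$ and the definition of $g$, we obtain

$$\underline K(0)\ge\Psi(-\sqrt n)-2g-2g\sqrt n/\bar\kappa\ge\Psi(-\sqrt n)-4n^2\sigma/L.$$

By (13), this exceeds $\Psi(0)+2E$. Both tables strictly prefer loop at iteration $T$, and so does their average. Hence $V^{\hat\pi_T}(s_\star)=-gH$.

On the other hand, a policy that exits passes through $O(n)$ layers, each with reward at least $-O(n\sigma)$. The seed and the clock have zero rewards, and the contributions of $s_+$ and $s_-$ cancel in expectation. So $V^*(s_\star)\ge-O(n^2\sigma)\ge-gH/2$. Since $\bar\kappa\ge c\min\{\kappa,\sqrt H\}L^{-3/2}$,

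$$\|V^*-V^{\hat\pi_T}\|\ge\frac{gH}2\ge\frac{c\,H^3\min\{\kappa,\sqrt H\}\sqrt\alpha}{L^7}.$$

By (6) and (4), the square of the right side is at least $c\,\epsilon^2\ln^{15}(1/\epsilon)/L^{14}$. This exceeds $\epsilon^2$ for large $H$, which proves Theorem 2. $\square$
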